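\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\uf}{\underline{f}}
\DeclareMathOperator{\rank}{rank}

\title{\textbf{Matching Games with Lotteries}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the matching games of Garrido-Lucero and Laraki, partners play a strategic game, and a stable allocation is renegotiation proof if every profitable deviation inside a couple destroys stability. Such allocations are known to exist for four classes of games, and can fail to exist for one couple playing a $3\times3$ game. We ask what changes when couples may sign lotteries. We consider additive separable and roommates markets with arbitrary finite games, in which blocking is by unmatched pairs. We assume that these pairs are non-satiated: the best outcomes of one member give the other at most her individually rational payoff. We prove that every stable allocation can then be replaced by a stable and renegotiation proof one with the same matching, in which each couple uses a public lottery over at most three mixed profiles. With a mediator and integer payoffs in $[0,M]$, an $\eps$-version of this replacement takes time polynomial in the size of the input, $M$ and $1/\eps$. Without lotteries, deciding existence is NP-hard for a single couple. With lotteries, existence can fail if non-satiation is dropped or if doctors interact with their colleagues.
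\end{abstract}

\section{Introduction}

The theory of stable matching began with Gale and Shapley \cite{GS}, whose agents rank their potential partners once and for all. Later models let the terms of a partnership vary. These terms are prices for Shapley and Shubik \cite{SS} and for Demange and Gale \cite{DG}, salaries for Crawford and Knoer \cite{CK}, and abstract contracts for Hatfield and Milgrom \cite{HM}. Alkan and Tuncay \cite{AT} studied variable terms among roommates. Such markets usually have many stable allocations, and Rochford \cite{Roc} selected among them by letting each couple bargain from its outside options. Jackson and Watts \cite{JW} considered agents who choose their partners and then play an equilibrium of a game.

Garrido-Lucero and Laraki \cite{GL1} introduced \textit{matching games}, in which the terms of a partnership are a strategy profile of a two-player game. A stable allocation is \textit{renegotiation proof} if no agent can gain by changing her strategy without driving her partner away. Each couple must then play a \textit{constrained Nash equilibrium}: each member responds optimally, subject to leaving the other her reservation payoff. A game is \textit{feasible} if it has such an equilibrium for all attainable reservation payoffs. They proved that zero-sum games with a value, strictly competitive games with an equilibrium, potential games and infinitely repeated games are feasible, and that a renegotiation process converges for these four classes. In \cite{GL2} they carried the theory over to \textit{one-to-many additive separable} markets and to \textit{roommates} markets, with polynomial approximation algorithms for three of the classes. Some restriction is needed, since \cite{GL1} contains a $3\times3$ game in mixed strategies that is not feasible.

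In a bi-matrix matching game the partners sign a binding agreement, yet they are required to randomize independently. We ask whether the restriction on the games is still needed if the agreement may refer to a common random draw. Joint randomization is a classical tool in games \cite{Aum} and in contracting under incentive constraints \cite{PT}. To our knowledge it has not been studied for renegotiation proofness in matching games.

The closest results concern a single game with given constraints, in the tradition of Rosen \cite{Ros}. Boufous et al.\ \cite[Theorem 2]{Bou} establish the existence of constrained correlated equilibria when the admissible distributions form a non-empty compact convex set. This covers one couple that has a mediator and fixed reservation payoffs. Bernasconi et al.\ \cite{Ber1} approximate such equilibria in polynomial time for a fixed number of players and constraints, provided each player can always satisfy her constraints strictly on her own. With many constraints the problem is PPAD-complete \cite{Ber2}. These results do not apply to a market. There, the reservation payoffs of a couple depend on the contracts of the other couples, the stable payoff vectors need not form a convex set, and the number of constraints grows with the number of agents.
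\medskip

\noindent\textbf{Contributions.} We consider additive separable and roommates markets with arbitrary finite games, where, as in \cite{GL1}, only unmatched pairs can block. Our one assumption on payoffs is that these pairs are \textit{non-satiated} (Definition \ref{def:ns}). It holds, for instance, when agents can make large enough transfers, however lossy.
\begin{itemize}
\item Under non-satiation, every matching that supports a stable allocation supports a stable and renegotiation proof one, in which each couple uses a public lottery over at most three mixed profiles (Theorem \ref{thm:exist}). In additive separable markets such a matching always exists. For one couple no assumption is needed: lotteries make every finite two-player game feasible.
\item With a mediator, non-satiation and integer data in $[0,M]$, an $\eps$-stable and $\eps$-renegotiation proof allocation is computed in time polynomial in the size of the input, $M$ and $1/\eps$ (Theorem \ref{thm:complexity}). For roommates, an $\eps/2$-stable allocation must be supplied.
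\item Without lotteries, deciding existence is NP-hard for a single couple (Theorem \ref{thm:hard}). With lotteries, existence can fail if pairs are satiated (Proposition \ref{prop:satiated}) or if doctors interact with colleagues (Example \ref{ex:colleagues}).
\end{itemize}
Unlike ours, the results of \cite{GL1,GL2} for their special classes need neither lotteries nor non-satiation.

We borrow the idea of a grid of Lagrange multipliers from \cite{Ber1}. Our main new tool is a ranking of the payoff targets of a couple, fixed in advance, along which renegotiation can only descend. It comes from a parity argument of Sperner type, and is similar in spirit to the ordering of rectangles by Guibas and Yao \cite{GY}.
\medskip

\noindent\textbf{Outline.} Section \ref{sec:model} gives the model. Section \ref{sec:couple} builds the contracts of a single couple. Section \ref{sec:reneg} defines the renegotiation process and proves existence, and Section \ref{sec:complexity} bounds its running time. Section \ref{sec:limits} contains the negative results. Section \ref{sec:conclusions} lists open questions.

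\section{Matching games with lotteries}\label{sec:model}

Inequalities between vectors, strict or weak, are meant in every coordinate.

\subsection{Mathematical model}

The two submodels of \cite{GL2} can be treated together.

\begin{definition}
A \textbf{bi-matrix matching game} consists of a finite set $A$ of agents, a set $E$ of pairs of agents, called potential couples, and a finite two-player game $G_{ab}$ for each $ab\in E$. Each agent $a$ has a \textbf{quota} $q_a\le|A|$ and an \textbf{individually rational payoff} (IRP) $\uf_a$. The game is \textbf{additive separable} if $A$ is split into doctors, who have quota one, and hospitals, and each pair in $E$ joins a doctor to a hospital. It is a \textbf{roommates} game if all quotas equal one.
\end{definition}

A \textbf{matching} is a set $\mu\subseteq E$ in which each agent $a$ appears at most $q_a$ times. We think of $a$ as owning $q_a$ \textbf{seats}. Each couple of $\mu$ occupies one seat of each member, and this seat is worth the payoff that the member gets in the couple's game. An empty seat of $a$ is worth $\uf_a$. An agent's utility is the total worth of her seats. We write $\uf_i$ for the IRP of the owner of seat $i$.

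\begin{definition}
A couple signs a \textbf{contract} of one of the following kinds.
\begin{enumerate}
\item A \textbf{mixed contract} is a profile of mixed strategies. A player deviates by changing her strategy.
\item A \textbf{lottery} is a finite list of mixed profiles with probabilities. One entry is drawn and shown to both players. A player deviates by changing her strategy in any of the entries.
\item A \textbf{mediated contract} is a distribution over pure profiles. One profile is drawn and each player is told her own action. A player deviates by a map from recommended actions to mixed strategies.
\end{enumerate}
An \textbf{allocation} is a matching together with a contract for each of its couples.
\end{definition}

The kind of contract is the same throughout the market, and payoffs are expectations taken before any draw. Mixed contracts give the bi-matrix model of \cite{GL2}. Lotteries also fit the framework of \cite{GL1,GL2}, with strategies that are step functions of a uniform public signal.

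Let $C_{ab}\subseteq\mathbb R^2$ be the convex hull of the pure payoff pairs of $G_{ab}$, and let $W_{ab}:=C_{ab}-\mathbb R^2_+$. The set of payoff pairs of lotteries is $C_{ab}$, and so is that of mediated contracts.

\subsection{Stability and renegotiation proofness}

Fix a matching $\mu$. Two seats $i,j$ are \textbf{neighbors} if their owners form a pair in $E\setminus\mu$. We then write $C_{ij}$ and $W_{ij}$ for the sets of this pair. A \textbf{payoff vector} $p$ assigns a number to each seat, with $p_i=\uf_i$ for empty seats.

\begin{definition}
Let $\eps\ge0$. A payoff vector $p$ is $\eps$-\textbf{stable} if $p_i+\eps\ge\uf_i$ for all seats $i$, and there are no neighbors $i,j$ whose owners have a contract with payoffs $c>(p_i+\eps,p_j+\eps)$. An allocation is $\eps$-stable if its payoff vector is. An $\eps$-stable allocation is $\eps$-\textbf{renegotiation proof} if every deviation in one couple that raises the deviator's payoff by more than $\eps$ leads to an allocation that is not $\eps$-stable. We omit $\eps$ when it is zero.
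\end{definition}

Raising the payoffs of occupied seats preserves $\eps$-stability.

\begin{remark}
Only pairs outside $\mu$ may block. This is the convention of \cite{GL1}, and it underlies the reservation payoffs and constrained Nash equilibria of \cite{GL2}. The definition of pairwise stability in \cite{GL2} also lets a couple block by jointly changing its own contract. We do not impose this Pareto condition, because constrained Nash equilibria need not satisfy it. For a lone couple with low IRPs in a prisoners' dilemma, the only one is mutual betrayal. Note also that individual rationality is required seat by seat, so a hospital may dismiss a single doctor.
\end{remark}

\begin{example}\label{ex:colors}
This is a variant of the non-feasible game of \cite{GL1}, which has the cyclic structure of Shapley's game \cite{Sha}. The two members of a lone couple each choose a color in $\mathbb Z_3$. A player \textit{wins} if her color is the other's plus one. The winner gets $16$ and the loser $15$, and a tie gives both $0$. Both IRPs are $13$. No mixed contract is stable and renegotiation proof (see Section \ref{sec:hard}).

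Consider the lottery in which both players mix uniformly with probability $15/31$, while each of the pure profiles $(0,1)$ and $(1,0)$ has probability $8/31$. It pays $(13,13)$. All three entries are Nash equilibria of the game in which both players maximize the sum of the payoffs. A deviation that raises one payoff therefore takes the other below $13$, so the lottery is renegotiation proof. \qed
\end{example}

\begin{definition}\label{def:ns}
A pair $ab\in E$ is \textbf{non-satiated} if every pure profile of $G_{ab}$ that maximizes the payoff of one member gives the other at most her IRP.
\end{definition}

In a non-satiated pair, an agent who is above her IRP always has something more to offer. The condition plays the role of the range assumption of \cite{DG} and of the continuous decreasing partnership functions of \cite{AT,GL2}. It places no restriction on the strategic structure. Indeed, take any finite game, and let each player also decide whether to make a gift. Suppose that the gift adds a positive amount, however small, to the other's payoff, and always brings the giver down to her IRP or below. The resulting pair is non-satiated.

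\section{Contracts of a single couple}\label{sec:couple}

In Sections \ref{sec:couple} to \ref{sec:complexity}, contracts are lotteries or mediated contracts. Here we fix one pair, call its members $1$ and $2$ and their payoffs $f_1$ and $f_2$, and write $C$ and $W$ for its two sets.

\subsection{Altruistic games}

The Pareto frontier of $C$ is a polygonal line, possibly reduced to a point. Let $c^1$ and $c^2$ be its endpoints, $c^i$ being the better one for player $i$. A weight $s\in(0,1)$ is \textit{critical} if $sc_1+(1-s)c_2$ has several maximizers on $C$. There is one critical weight for each edge of the frontier. We choose three constants, common to all games of the market.
\begin{itemize}
\item $M\ge1$ bounds the difference between two payoffs of a player in a game.
\item $L\ge3$ is an integer such that all critical weights lie in $(1/L,1-1/L)$.
\item $R$ is a multiple of $L$ such that distinct critical weights of a game differ by more than $1/R$.
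\end{itemize}
Thus $c^1$ is a maximizer for every $s\in[1-1/L,1]$, and the only one for $s=1-1/L$. Likewise, $c^2$ is a maximizer for every $s\in[0,1/L]$, and the only one for $s=1/L$.

Consider the pentagon
$$\Theta:=\{\theta\in[0,1-1/L]^2:\theta_1+\theta_2\le1\}.$$
Its three sides that do not lie on the axes form its \textit{outer boundary}. For $\theta\in\Theta$, the \textbf{altruistic game} $G(\theta)$ has payoffs
$$(1-\theta_2)f_1+\theta_2f_2\ \text{ for player 1},\qquad(1-\theta_1)f_2+\theta_1f_1\ \text{ for player 2}.$$
So $\theta_i$ is the weight that $i$'s partner puts on $i$.

Triangulate $\Theta$ by the lines on which $\theta_1$, $\theta_2$ or $\theta_1+\theta_2$ is a multiple of $1/R$. To each vertex $\theta$ we assign an equilibrium $\sigma(\theta)$ of $G(\theta)$, as follows.
\begin{itemize}
\item On the outer boundary, take a pure profile maximizing $sf_1+(1-s)f_2$, where $s=\max\{\theta_1,1/L\}$. This profile maximizes the payoffs of both players in $G(\theta)$. Indeed, on the side $\theta_1+\theta_2=1$ both payoffs equal $sf_1+(1-s)f_2$. On the side $\theta_i=1-1/L$ the profile pays $c^i$, and both players put weight at least $1-1/L$ on $f_i$.
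\item At any other vertex, take any Nash equilibrium in the case of lotteries, and any correlated equilibrium in the mediated case.
\end{itemize}
For a general $\theta$, let $\sigma(\theta)$ be the mixture of the contracts at the vertices of a triangle containing $\theta$, weighted by the barycentric coordinates of $\theta$. In the case of lotteries it has at most three entries. Let $\Phi(\theta)\in C$ be its payoff pair. The map $\Phi$ is continuous, and affine on each triangle.

\begin{lemma}\label{lem:disc}
\begin{enumerate}
\item The map $\Phi$ sends the outer boundary to a path in the Pareto frontier, which runs from $\Phi(1-1/L,0)=c^1$ to $\Phi(0,1-1/L)=c^2$.
\item Suppose that a deviation of player $k$ from $\sigma(\theta)$ changes her payoff by $\Delta_k$ and that of her partner $i$ by $\Delta_i$. Then
\begin{equation}\label{eq:incentive}
(1-\theta_i)\Delta_k+\theta_i\Delta_i\le 2M/R.
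\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The weights $s$ of two consecutive outer vertices span a closed interval containing at most one critical weight. Their payoff pairs therefore coincide or lie on a common edge of the frontier. This gives the first claim.

For the second, let $\theta'$ be a vertex of the triangle, and let $\Delta'_k,\Delta'_i$ be the changes that the deviation causes in $\sigma(\theta')$. Since $\sigma(\theta')$ is an equilibrium, $(1-\theta'_i)\Delta'_k+\theta'_i\Delta'_i\le0$. Replacing $\theta'_i$ by $\theta_i$ adds $(\theta_i-\theta'_i)(\Delta'_i-\Delta'_k)\le2M/R$ to the left side. Averaging over the three vertices gives \eqref{eq:incentive}.
\end{proof}

\subsection{Anchors}

Fix $\delta>0$, and call the elements of $\delta\mathbb Z^2$ \textit{grid points}. For a grid point $z$ and $J\subseteq\{1,2\}$, let $z[J]$ be obtained from $z$ by subtracting $\delta$ from each coordinate outside $J$.

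\begin{definition}\label{def:serve}
A point $\theta\in\Theta$ \textbf{serves} $(z,J)$ if
$$\Phi(\theta)\ge z,\qquad\Phi_i(\theta)\le z_i+\delta\ \text{ for } i\in J,\qquad\theta_i=0\ \text{ for } i\notin J.$$
An \textbf{upper set} is a set $U$ of grid points of $W$ such that $z'\in U$ whenever $z'$ is a grid point of $W$ and $z'\ge z$ for some $z\in U$. A point $z\in U$ is an \textbf{anchor} of $U$ if $(z,J)$ is served for every $J$ with $z[J]\in U$.
\end{definition}

One should read $z$ as a payoff target, and $J$ as the set of members who are about to leave at this target. Only they can make their partner care about them, and only if they are not paid much more than the target. At an anchor, whatever $J$ the market produces, the couple either has a suitable contract or can leave $U$ by lowering the targets of the members outside $J$.

\begin{proposition}\label{prop:anchor}
Every finite non-empty upper set $U$ has an anchor.
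\end{proposition}

\begin{proof}
We first put $\Phi$ in general position. Let $e_1,e_2$ be the unit vectors. Let $\Psi:=\Phi+\xi$, where the vector $\xi>0$ satisfies the following.
\begin{itemize}
\item[(a)] No grid point lies on the $\Psi$-image of an edge of the triangulation, or shares a coordinate with the $\Psi$-image of a vertex.
\item[(b)] If $z\in U$ and $z+\delta e_i-\xi\in W$, then $z+\delta e_i\in W$, and hence $z+\delta e_i\in U$.
\end{itemize}
Condition (a) holds for almost all $\xi$. Condition (b) holds for all small $\xi$, since $U$ is finite and $W$ is closed. It suffices to find an anchor with $\Psi$ in place of $\Phi$ in Definition \ref{def:serve}. Indeed, the same point of $U$ is then obtained along some sequence $\xi\to0$, and it is an anchor for $\Phi$ by the compactness of $\Theta$.

For a grid point $z$, define four integers modulo $2$. The counts are finite by (a).
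\begin{align*}
n_0(z)&:=1\text{ if }\Psi(0)>z,\text{ and }0\text{ otherwise},\\
n_1(z)&:=\#\{\theta:\theta_2=0,\ \Psi_1(\theta)=z_1,\ \Psi_2(\theta)>z_2\},\\
n_2(z)&:=\#\{\theta:\theta_1=0,\ \Psi_2(\theta)=z_2,\ \Psi_1(\theta)>z_1\},\\
n_{12}(z)&:=\#\{\theta:\Psi(\theta)=z\}.
\end{align*}

\noindent\textbf{1.} \textit{For every $z\in U$,}
\begin{equation}\label{eq:parity}
n_0(z)+n_1(z)+n_2(z)+n_{12}(z)=1\pmod 2.
\end{equation}
Let $V$ be the vertical half-line going up from $z$. By (a), the image of a triangle contains $z$ if and only if an odd number of its three sides have an image meeting $V$, and $z$ then has exactly one preimage in the triangle. When we add over all triangles, the interior edges cancel. So $n_{12}(z)$ is the parity of the number of boundary points of $\Theta$ that are mapped into $V$.

We count these points modulo $2$. Let $\chi=1$ if $c^2+\xi>z$, and $\chi=0$ otherwise.
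\begin{itemize}
\item The side $\theta_2=0$ contributes $n_1(z)$.
\item The side $\theta_1=0$ is mapped to a path from $\Psi(0)$ to $c^2+\xi$. This path crosses the boundary of the quadrant $\{y:y>z\}$ a number of times congruent to $n_0(z)+\chi$. The horizontal half-line accounts for $n_2(z)$ crossings. So the side contributes $n_0(z)+\chi+n_2(z)$.
\item The outer boundary contributes $1+\chi$. Indeed, $z\in W$ and $\xi>0$, so $z$ is strictly dominated by a point of $C+\xi$. Hence $c^1+\xi$ is to the right of $z$, the point $c^2+\xi$ is higher than $z$, and any Pareto optimal point of $C+\xi$ on the vertical line through $z$ lies on $V$. By Lemma \ref{lem:disc}, we are thus counting the crossings of this line by a path from $c^1+\xi$ to $c^2+\xi$. Their number is odd exactly when $\chi=0$.
\end{itemize}
Adding the three contributions gives \eqref{eq:parity}. From now on, suppose that $U$ has no anchor.
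\medskip

\noindent\textbf{2.} \textit{The function $n_0$ vanishes on $U$.} Otherwise, take $z$ maximal among the points of $U$ with $\Psi(0)>z$. If $\Psi_i(0)>z_i+\delta$, then $z+\delta e_i$ is another such point by (b), which contradicts maximality. So $\theta=0$ serves $(z,J)$ for every $J$, and $z$ is an anchor.
\medskip

\noindent\textbf{3.} \textit{If $z\in U$, $z-\delta e_1\notin U$ and $n_1(z)=1$, then $n_1(z+\delta e_2)=1$ and $z+\delta e_2\in U$. The same holds with the coordinates exchanged.}

Suppose that $n_1(z+\delta e_2)=0$. Then some $\theta$ with $\theta_2=0$ satisfies $\Psi_1(\theta)=z_1$ and $z_2<\Psi_2(\theta)\le z_2+\delta$. It serves $(z,\{1\})$ and $(z,\{1,2\})$. For the two other sets $J$ we have $z[J]\le z-\delta e_1$, so $z[J]\notin U$. Then $z$ is an anchor, which we excluded. Hence $n_1(z+\delta e_2)=1$. In particular $z+\delta e_2\le\Psi(\theta)$ for some $\theta$, and (b) gives $z+\delta e_2\in U$.
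\medskip

\noindent\textbf{4.} Let $u^1,\dots,u^\ell$ be the minimal points of $U$, ordered by increasing first coordinate, and hence by decreasing second coordinate. At a minimal point $z$, only $J=\{1,2\}$ has $z[J]\in U$. As $z$ is not an anchor, $n_{12}(z)=0$. By \eqref{eq:parity} and Step 2, exactly one of $n_1(z)$ and $n_2(z)$ equals $1$.

No point of $U$ lies to the left of $u^1$. If $n_1(u^1)=1$, Step 3 could be repeated forever, although $U$ is finite. So $n_1(u^1)=0$, and symmetrically $n_2(u^\ell)=0$. There is therefore an index $k$ with $n_2(u^k)=1$ and $n_1(u^{k+1})=1$.

Let $z^*:=(u^{k+1}_1,u^k_2)$. No minimal point satisfies $z<z^*$, so no point of $U$ does. Step 3 thus applies at each grid point of the vertical segment from $u^{k+1}$ up to $z^*$, excluding $z^*$ itself. It gives $z^*\in U$ and $n_1(z^*)=1$. The horizontal segment from $u^k$ likewise gives $n_2(z^*)=1$. By \eqref{eq:parity}, $n_{12}(z^*)=1$ as well. So $(z^*,J)$ is served for all three non-empty sets $J$. Since $z^*[\emptyset]<z^*$ is not in $U$, the point $z^*$ is an anchor, a contradiction.
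\end{proof}

\section{Renegotiation proofness}\label{sec:reneg}

\begin{definition}
Let $\eta\ge0$. An occupied seat $i$ is $\eta$-\textbf{tight} at a payoff vector $p$ if $p_i+\eta\le\uf_i$, or if $i$ has a neighbor $j$ with $(p_i+\eta,p_j+\eta)\in W_{ij}$.
\end{definition}

The owner of a $0$-tight seat can leave at no loss, either alone or with an outsider who loses nothing. Our main result is the following.

\begin{theorem}[Existence]\label{thm:exist}
Consider a bi-matrix matching game with lotteries, and let $\mu$ be the matching of a stable allocation. There is a stable allocation with matching $\mu$ such that:
\begin{enumerate}
\item each couple signs a lottery over at most three mixed profiles;
\item whenever an agent has a profitable deviation, her partner's seat is $0$-tight and the deviation strictly lowers its payoff.
\end{enumerate}
If all pairs in $E\setminus\mu$ are non-satiated, this allocation is renegotiation proof.
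\end{theorem}

We construct approximate solutions by a finite process, and then pass to the limit.

\subsection{Renegotiation process}

Fix a matching $\mu$ and $\eps\in(0,1]$. Set
\begin{equation}\label{eq:parameters}
\delta:=\frac{\eps}{4L(L+1)},\qquad\text{and take } R\ge\frac{4ML}{\eps}.
\end{equation}
We identify the players of a couple $m\in\mu$ with its two seats. Let $U^1_m$ be the set of grid points $z$ of $W_m$ with $z_i+\eps\ge\uf_i$ for both seats. It is a finite upper set. As long as $U^k_m$ is not empty, use Proposition \ref{prop:anchor} to choose an anchor $z^k_m$ of it, and put
$$U^{k+1}_m:=\{z\in U^k_m:z\not\le z^k_m\}.$$
This is a strictly smaller upper set, so the construction ends. For $z\in U^1_m$, let $\rank(z)$ be the least $k$ with $z\le z^k_m$. Then $z\in U^k_m$ if and only if $\rank(z)\ge k$. The ranking does not depend on the rest of the market.

For a payoff vector $r$ and an occupied seat $i$, let
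$$\rho_i(r):=\max\Bigl(\{\uf_i\}\cup\{c_i: j\text{ a neighbor of }i,\ c\in C_{ij},\ c_j\ge r_j+\eps\}\Bigr)-\eps.$$
Seat $i$ is $\eps$-tight at $r$ if and only if $r_i\le\rho_i(r)$. The function $\rho_i$ is non-increasing and does not depend on $r_i$.

In Algorithm \ref{alg}, each couple holds an anchor as its target, and contracts are signed only at the end. Empty seats keep their IRP throughout.

\begin{algorithm}[ht]
\DontPrintSemicolon
\textbf{Input}: an $\eps/2$-stable allocation with matching $\mu$\;
For each $m\in\mu$, let $k_m$ be the rank of its payoff pair rounded down to the grid\;
\While{True}{
Let $z$ be the payoff vector that gives $z_m:=z^{k_m}_m$ to each couple $m$, and set $r\leftarrow z$\;
\For{each occupied seat $i$, in turn}{
$r_i\leftarrow\min\{z_i,\max\{z_i-\delta,\rho_i(r)\}\}$\;
}
For each $m\in\mu$, let $J_m$ be the set of its seats that are $\eps$-tight at $r$\;
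\eIf{some couple $m$ has $\rank(z_m[J_m])<k_m$}{
$k_m\leftarrow\rank(z_m[J_m])$\;
}{
Give each couple $m$ a contract $\sigma(\theta)$ such that $\theta$ serves $(z_m,J_m)$, and stop\;
}
}
\caption{Renegotiation by anchors.}\label{alg}
\end{algorithm}

For an occupied seat $i$, we write $\theta_i$ for its coordinate in the point $\theta$ finally chosen by its couple.

\begin{lemma}\label{lem:process}
Algorithm \ref{alg} is well defined and stops within $1+\sum_{m\in\mu}|U^1_m|$ iterations. The payoff vector $p$ of its output is $\eps$-stable, and every seat with $\theta_i>0$ is $(\eps-2\delta)$-tight at $p$.
\end{lemma}

\begin{proof}
We show that $z$ is $\eps$-stable at each iteration. Since $\delta\le\eps/2$, the rounded input is $\eps$-stable. Its pairs lie in the sets $U^1_m$, and the first vector $z$ is above it.

Suppose that $z$ is $\eps$-stable. When $r_i$ is lowered, its new value is at least $\rho_i(r)$, so $r$ stays $\eps$-stable. After its turn, seat $i$ has $r_i=z_i-\delta$ or is $\eps$-tight, and tightness persists when other coordinates fall. At the end of the loop we thus have $z_m[J_m]\ge r_m$ for each couple $m$, where $r_m$ is the restriction of $r$ to $m$. In particular $z_m[J_m]\in U^1_m$, so its rank is defined. If $k_m$ is changed, the next vector $z$ is above $r$, and hence $\eps$-stable.

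Each iteration but the last lowers some $k_m$, which gives the bound. In the last one, $z_m[J_m]\in U^{k_m}_m$ for every $m$. Since $z_m$ is an anchor of this set, $(z_m,J_m)$ is served.

We have $p\ge z\ge r$, so $p$ is $\eps$-stable. Moreover,
\begin{equation}\label{eq:close}
p_i\le z_i+\delta\le r_i+2\delta\quad\text{for every seat $i$ that is $\eps$-tight at $r$.}
\end{equation}
Let $\theta_i>0$. By Definition \ref{def:serve}, seat $i$ is $\eps$-tight at $r$. If $r_i+\eps\le\uf_i$, then \eqref{eq:close} gives the claim. Otherwise $(r_i+\eps,r_j+\eps)\in W_{ij}$ for some neighbor $j$. This relation is symmetric, so $j$ is empty or is itself $\eps$-tight at $r$. In both cases $p_j\le r_j+2\delta$. Therefore $(p_i+\eps-2\delta,p_j+\eps-2\delta)\in W_{ij}$.
\end{proof}

The last step explains why the couples can sign simultaneously. A seat that is not tight may receive far more than its target, but no other seat relies on it for its own tightness.

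\subsection{From tightness to blocking}

Non-satiation is used only through the next lemma.

\begin{lemma}\label{lem:concession}
Let $i,j$ be neighbors whose owners form a non-satiated pair. If $c\in C_{ij}$ and $\uf_i\le t<c_i$, there is $c'\in C_{ij}$ with $c'_i>t$ and $c'_j>c_j+(c_i-t)/L$.
\end{lemma}

\begin{proof}
Let $c^j$ be the endpoint of the Pareto frontier that is better for $j$. Non-satiation gives $c^j_i\le\uf_i\le t$. By the choice of $L$, we have $(L-1)(c^j_j-c_j)\ge c_i-c^j_i$. So the point of the segment $[c,c^j]$ that gives $t$ to $i$ gives at least $c_j+(c_i-t)/(L-1)$ to $j$. Take $c'$ on this segment, slightly closer to $c$.
\end{proof}

\begin{proposition}\label{prop:correct}
If all pairs in $E\setminus\mu$ are non-satiated, the output of Algorithm \ref{alg} is $\eps$-stable and $\eps$-renegotiation proof.
\end{proposition}

\begin{proof}
Consider a couple with seats $k$ and $i$, and a deviation of $k$ with $\Delta_k>\eps$. Since $1-\theta_i\ge1/L$, we get from \eqref{eq:incentive} and \eqref{eq:parameters} that
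$$\theta_i\Delta_i<\frac{2M}{R}-\frac{\eps}{L}\le-\frac{\eps}{2L}=-2\delta(L+1).$$
Hence $\theta_i>0$ and $\Delta_i<-2\delta(L+1)$. Put $t:=p_i+\Delta_i+\eps$, so that
\begin{equation}\label{eq:t}
t<p_i+\eps-2\delta-2\delta L.
\end{equation}
If $t<\uf_i$, the new allocation is not $\eps$-stable. Otherwise \eqref{eq:t} gives $p_i+\eps-2\delta>\uf_i$. By Lemma \ref{lem:process}, there are then a neighbor $j$ and a point $c\in C_{ij}$ with $c\ge(p_i+\eps-2\delta,p_j+\eps-2\delta)$. By \eqref{eq:t}, $c_i-t>2\delta L$. Lemma \ref{lem:concession} yields $c'\in C_{ij}$ with $c'_i>t$ and $c'_j>c_j+2\delta\ge p_j+\eps$. The deviation did not change $p_j$, because $j$ does not belong to the couple. So the new allocation is not $\eps$-stable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
Run Algorithm \ref{alg} on the given allocation for a sequence $\eps\to0$, keeping $M$ and $L$ fixed. For each couple, the output consists of a point of $\Theta$, three mixed profiles and three probabilities. Pass to a subsequence along which all of these converge. The limit is an allocation that satisfies the first property. Let $p$ be its payoff vector. It is stable, since a violation of stability would be a violation of $\eps$-stability far enough along the sequence.

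A deviation is a triple of mixed strategies. For each fixed triple, \eqref{eq:incentive} passes to the limit and becomes $(1-\theta_i)\Delta_k+\theta_i\Delta_i\le0$, with $\theta_i\le1-1/L$. So $\Delta_k>0$ implies $\theta_i>0$ and $\Delta_i<0$. Then $\theta_i$ is positive far along the sequence, where $i$ is $(\eps-2\delta)$-tight by Lemma \ref{lem:process}, and hence $0$-tight. This is a closed condition, so $i$ is $0$-tight at $p$. This proves the second property.

Now assume non-satiation, and let $t:=p_i+\Delta_i<p_i$. If $t<\uf_i$, the deviation destroys stability. Otherwise $p_i>\uf_i$, so tightness gives a neighbor $j$ and $c\in C_{ij}$ with $c\ge(p_i,p_j)$. By Lemma \ref{lem:concession}, some $c'\in C_{ij}$ satisfies $c'>(t,p_j)$, and the deviation again destroys stability.
\end{proof}

The theorem also gives existence for mediated contracts. It suffices to replace each lottery by the distribution that it induces, which preserves the payoffs and creates no new deviation.

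\begin{corollary}\label{cor:feasible}
With lotteries, every finite two-player game is feasible. More precisely, for all reservation payoffs $(u_1,u_2)\in W$, some lottery over at most three mixed profiles pays at least $(u_1,u_2)$, and every profitable deviation from it takes the other player below her reservation payoff.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:exist} to a lone couple with IRPs $u_1,u_2$. The set $E\setminus\mu$ is empty.
\end{proof}

\subsection{Additive separable matching games}

Roommates games need not have stable allocations \cite{GS}. Additive separable ones do, by the standard deferred-acceptance argument \cite{GS,CK,GL2}, which we recall in the form that we need.

\begin{lemma}\label{lem:da}
An additive separable bi-matrix matching game with lotteries or mediated contracts has a stable allocation. If its payoffs and IRPs are integers in $[0,M]$ and $\eta>0$ is rational, an $\eta$-stable allocation can be computed in time polynomial in the size of the input and $M/\eta$.
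\end{lemma}

\begin{proof}
An \textit{offer} of doctor $d$ to hospital $h$ is a point of $\eta\mathbb Z^2\cap W_{dh}$ that is at least $(\uf_d,\uf_h)$. Each doctor who has no offer on hold makes her best offer not yet rejected, if there is one. Each hospital $h$ holds its $q_h$ best offers and rejects the others. No offer is made twice, so the procedure ends, within the stated time. Implement each held offer by a contract that pays at least as much, and let $p$ be the resulting payoff vector.

Every offer that gives a doctor more than her payoff in $p$ has been rejected. The worst seat of a hospital never gets worse during the procedure, so such an offer is worth no more to the hospital than any of its seats. If some $c\in C_{ij}$ satisfied $c>(p_i+\eta,p_j+\eta)$, rounding it down would give an offer strictly above $(p_i,p_j)$, a contradiction. So the allocation is $\eta$-stable. As $\eta\to0$, a subsequence has a constant matching and convergent payoffs, and the limit is stable.
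\end{proof}

Together with Theorem \ref{thm:exist}, this gives the following.

\begin{corollary}
Every additive separable bi-matrix matching game with lotteries whose pairs are non-satiated has a stable and renegotiation proof allocation.
\end{corollary}

\section{Complexity study for mediated contracts}\label{sec:complexity}

\begin{theorem}[Complexity]\label{thm:complexity}
Consider a bi-matrix matching game with mediated contracts whose payoffs and IRPs are integers in $[0,M]$, with $M\ge1$ an integer, and let $\eps\in(0,1]$ be rational. Suppose that we are given an $\eps/2$-stable allocation with matching $\mu$, and that all pairs in $E\setminus\mu$ are non-satiated. Then Algorithm \ref{alg} computes an $\eps$-stable and $\eps$-renegotiation proof allocation with matching $\mu$. It makes $\mathcal O(|\mu|M^6/\eps^2)$ changes of target, and its total time is polynomial in the size of the input, $M$ and $1/\eps$. If the game is additive separable and all its pairs are non-satiated, no allocation needs to be given.
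\end{theorem}

\begin{proof}
Correctness is Proposition \ref{prop:correct}, and the last claim follows from Lemma \ref{lem:da}. It remains to bound the time.

A critical weight has the form $\alpha/(\alpha+\beta)$ with $\alpha,\beta\in\{1,\dots,M\}$. It lies in $[\frac1{M+1},\frac M{M+1}]$, and two distinct such numbers differ by at least $1/(4M^2)$. We may thus take $L=M+2$, and take for $R$ the least multiple of $L$ allowed by \eqref{eq:parameters}. Then $R$ and $1/\delta$ are $\mathcal O(M^2/\eps)$, and $|U^1_m|=\mathcal O(M^6/\eps^2)$. Lemma \ref{lem:process} bounds the number of changes.

For each couple we compute $\mathcal O(R^2)$ correlated equilibria, each by one linear program. On one triangle, the conditions of Definition \ref{def:serve} form a linear system with two variables and a bounded number of constraints. So we can list the served pairs $(z,J)$ in polynomial time, and then find the successive anchors by exhaustive search.

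Finally, $\rho_i(r)$ is obtained from one linear program per neighbor. Its value is a constant or an affine function of a single coordinate $r_j$, with coefficients of polynomial size. Each update of $r$ therefore adds only polynomially many bits, and $r$ is reset to a grid vector at each iteration.
\end{proof}

\begin{remark}\label{rem:ppad}
The same running time is not to be expected for lotteries. Take a lone couple with IRPs equal to $0$, and $\eps=1$. No deviation destroys stability, so in the output each player has expected regret at most $1$. Some entry of the lottery is then a $2/M$-Nash equilibrium of the game rescaled to $[0,1]$. This would give a fully polynomial approximation scheme for bi-matrix Nash equilibria. By \cite{CDT}, there is none unless all problems in PPAD can be solved in polynomial time.
\end{remark}

Table \ref{tab} compares the three kinds of contract.

\begin{table}[ht]
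\centering
\begin{tabular}{lll}
\toprule
Contracts & Renegotiation proof allocation & Computation\\
\midrule
Mixed & may not exist & existence is NP-hard (Theorem \ref{thm:hard})\\
Lotteries & exists & $\eps$-version is PPAD-hard (Remark \ref{rem:ppad})\\
Mediated & exists & $\eps$-version in time $\mathrm{poly}(\text{size},M,1/\eps)$\\
\bottomrule
\end{tabular}
\caption{Bi-matrix matching games, given a stable allocation whose unmatched pairs are non-satiated. The last column assumes integer data in $[0,M]$.}\label{tab}
\end{table}

\section{Limits of the existence result}\label{sec:limits}

Theorem \ref{thm:exist} uses lotteries, non-satiation, and the fact that games are played in pairs. We show that none of the three can simply be dropped. We need the following standard property of games of Shapley's type \cite{Sha}, with colors and wins as in Example \ref{ex:colors}.

\begin{lemma}\label{lem:shapley}
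Let $\lambda_1,\lambda_2\ge0$. If player $i$ gets $1+\lambda_i$ for a win, $\lambda_i$ for a loss and $0$ for a tie, then the only Nash equilibrium is uniform play.
\end{lemma}

\begin{proof}
Let $(x,y)$ be an equilibrium. Color $k$ earns player 1 the amount $(1+\lambda_1)y_{k-1}+\lambda_1y_{k+1}$. Suppose that $y_l=0$. Then color $l+1$ is strictly worse than $l$ if $y_{l+2}>0$, and strictly worse than $l+2$ otherwise. So $x_{l+1}=0$. In the same way this gives $y_{l+2}=0$, and by repetition $y=0$, which is absurd. Hence $y$ has full support, and so does $x$. Each player is then indifferent between all colors. Her payoff matrix is circulant with determinant $(1+\lambda_i)^3+\lambda_i^3\ne0$, so the other player mixes uniformly.
\end{proof}

\subsection{Mixed contracts}\label{sec:hard}

\begin{theorem}\label{thm:hard}
With mixed contracts, it is NP-hard to decide whether a stable and renegotiation proof allocation exists. This holds for one doctor and one hospital, with integer payoffs bounded by a polynomial in the number of actions.
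\end{theorem}

\begin{proof}
Conitzer and Sandholm \cite[Theorem 1]{CS} associate to a CNF formula $\varphi$, in polynomial time, a two-player game $(b_1,b_2)$ with polynomially bounded integer payoffs and a special action $\star$. If $\varphi$ is satisfiable, this game has a Nash equilibrium in which neither player uses $\star$. Otherwise its only Nash equilibrium is $(\star,\star)$. Shift its payoffs into $[0,B-1]$, with $B$ a polynomially bounded integer.

In our game, each player chooses an action of this base game and a color. At the profile $((s,k),(t,l))$ the payoffs are
\begin{align*}
f_1&=b_1(s,t)+\mathbb I\{t=\star,\ k=l+1\}-15B\cdot\mathbb I\{k=l\},\\
f_2&=b_2(s,t)+\mathbb I\{s=\star,\ l=k+1\}-15B\cdot\mathbb I\{k=l\}.
\end{align*}
Both IRPs are $-2B$. Distinct colors give non-negative payoffs, so the two agents are matched in every stable allocation. If $\varphi$ is satisfiable, a base equilibrium without $\star$, combined with two distinct colors, is a Nash equilibrium with non-negative payoffs. It is stable and renegotiation proof.

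Conversely, take a stable and renegotiation proof contract. Each player maximizes her payoff subject to the other's IRP. By linear programming duality, she plays a best response for some convex combination of $f_1$ and $f_2$, which is her own payoff if the other player is strictly above her IRP. Such a combination equals $-15B\cdot\mathbb I\{k=l\}$ plus a term in $[0,B]$. Let $x$ and $y$ be the distributions of the two colors. It follows that
$$x_k>0\ \Rightarrow\ y_k\le\min y+\tfrac1{15},\qquad y_k>0\ \Rightarrow\ x_k\le\min x+\tfrac1{15}.$$
The probability of a tie, $\tau:=\sum_kx_ky_k$, is thus at most $\min y+\frac1{15}$. Suppose that $\tau>\frac1{15}$. Then $y$ has full support, so $\min x\ge\frac13-\frac1{15}=\frac4{15}$. Hence $\tau\ge\frac4{15}$, and both payoffs are at most $-3B$, below the IRPs.

Therefore $\tau\le\frac1{15}$. Both payoffs are at least $-B$, so the contract is a Nash equilibrium. Against a fixed opponent, a player's payoff is a function of her base action plus a function of her color. The distributions of the base actions thus form an equilibrium of $(b_1,b_2)$. If $\varphi$ were unsatisfiable, both players would play $\star$. After adding $15B$ to the payoffs, the colors would form an equilibrium of the game of Lemma \ref{lem:shapley} with $\lambda_1=\lambda_2=15B$. This would give $\tau=\frac13$, a contradiction.
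\end{proof}

Up to an additive constant, Example \ref{ex:colors} is the case where $\star$ is the only base action and $B=1$. The proof shows that it has no stable and renegotiation proof mixed contract.

\subsection{Satiated pairs}

\begin{proposition}\label{prop:satiated}
There is a market with six doctors and six hospitals, all of quota one, that has no stable and renegotiation proof allocation for any of the three kinds of contract.
\end{proposition}

The construction uses the following symmetric game $G^*$, in which the sum of the payoffs is at most $11$.
$$\begin{array}{c|ccc}
&1&2&3\\\hline
1&(0,0)&(12,-1)&(12,-2)\\
2&(-1,12)&(0,0)&(-10,20)\\
3&(-2,12)&(20,-10)&(-11,-11)
\end{array}$$
In this game, a small outside option for one player mostly benefits the other.

\begin{lemma}\label{lem:gadget}
Let $u\ge3$, and take a contract of $G^*$, of any kind, with $f_1\ge u$. Suppose that player 1 has no profitable deviation, and that every profitable deviation of player 2 takes $f_1$ below $u$. Then the payoffs are $(u,10-u)$.
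\end{lemma}

\begin{proof}
By linear programming duality, there is $\lambda\ge0$, equal to zero unless $f_1=u$, such that no deviation of player 2 raises $f_2+\lambda f_1$. The distribution $(\sigma_{st})$ of pure profiles is then a correlated equilibrium of $(f_1,f_2+\lambda f_1)$. Row 2 is strictly dominated by row 1, and once it is deleted, column 3 is strictly dominated by column 2. So neither is used.

Obedience at row 1 gives $\sigma_{11}\ge4\sigma_{12}$. Conditionally on this row, player 1 thus gets at most $12/5$. Since $f_1\ge3$, row 3 is used and gives her more than $12/5$, which means that $\sigma_{31}<4\sigma_{32}$. With $\alpha:=12\lambda-1$ and $\beta:=22(1-\lambda)$, the obedience constraints of player 2 are
$$\alpha\sigma_{12}\ge\beta\sigma_{32},\qquad\beta\sigma_{31}\ge\alpha\sigma_{11}.$$
If $\beta>0$, the first one forces $\alpha>0$, and then $\beta\sigma_{31}\ge4\alpha\sigma_{12}\ge4\beta\sigma_{32}$, a contradiction. So $\lambda\ge1$, and hence $f_1=u$. Now $\beta\le0<\alpha$ gives $\sigma_{11}=0$, and so $\sigma_{12}=0$. In the two remaining cells the payoffs add up to $10$.
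\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:satiated}]
The agents are $d_k$ and $h_k$ for $k\in\mathbb Z_6$, and all IRPs are $-12$. The \textit{successor} of $d_k$ is $h_{k+1}$, and that of $h_k$ is $d_{k+1}$. This defines two cycles,
$$d_0\to h_1\to d_2\to h_3\to d_4\to h_5\to d_0,\qquad d_1\to h_2\to d_3\to h_4\to d_5\to h_0\to d_1.$$
The potential couples are the following.
\begin{itemize}
\item Each pair $d_kh_k$ plays $G^*$.
\item An agent and her successor have constant payoffs, $6$ for the agent and $3$ for the successor.
\item The pairs $d_0h_3$ and $d_1h_4$, whose members we call \textit{opposites}, have constant payoffs $(6,6)$.
\end{itemize}
Suppose that an allocation is stable and renegotiation proof.
\medskip

\noindent\textbf{1.} \textit{All pairs $d_kh_k$ are matched.} If $d_k$ and $h_k$ are apart, their payoffs lie in $\{-12,3,6\}$. Row 3 against $(\frac34,\frac14,0)$ pays $(3.5,6.5)$, and $(6.5,3.5)$ is available by symmetry. So stability requires that both get $6$. At most one of them has an opposite, so one is matched to her successor. Then $d_{k+1}$ and $h_{k+1}$ are apart and one of them gets $3$, which contradicts the same argument applied to $k+1$.
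\medskip

\noindent\textbf{2.} \textit{Reservation payoffs.} Call an agent \textit{high} if she gets at least $6$. At most one member of each couple is high. Call an agent \textit{courted} if she has an opposite who is not high. The reservation payoff of an agent is $6$ if she is courted or if her successor gets less than $3$. Failing that, it is $3$ if her predecessor is not high, and $-12$ otherwise. By stability, everyone gets at least her reservation payoff. A profitable deviation destroys stability only if it takes the partner below hers.

The predecessors of the two members of a couple are not both high, so one member has a reservation payoff $u\in\{3,6\}$. If the other has reservation payoff $-12$, the first has no profitable deviation, and Lemma \ref{lem:gadget} shows that they get $(u,10-u)$. In all cases both get at least $3$. So only courted agents have reservation payoff $6$.
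\medskip

\noindent\textbf{3.} \textit{If an agent is high, then her successor $b$ is high or the partner of $b$ is courted.} Suppose that the partner of $b$ is not courted. If $b$ is courted, she is high. Otherwise the reservation payoffs of $b$ and of her partner are $-12$ and $3$, and $b$ gets $7$.
\medskip

\noindent\textbf{4.} Suppose that $d_0$ is courted. Then $d_0$ is high and $h_3$ is not. By Step 3, the partner of $h_1$, $d_2$ or $h_3$ is courted, and this can only be $d_1$. In the same way, if $d_1$ is courted then so is $h_3$, if $h_3$ is then so is $h_4$, and if $h_4$ is then so is $d_0$. But $d_0$ and $h_3$ cannot both be courted, since a courted agent is high. Hence nobody is courted. This means that $d_0$ and $d_1$ are high. By Step 3 all twelve agents are then high, which is impossible.
\end{proof}

\subsection{Colleagues}

In the general model of \cite{GL2}, the payoff of a doctor may depend on the strategies of her colleagues. Blocking is then by coalitions outside the matching, and a lottery is shown to a hospital and all its doctors. Public lotteries no longer suffice, even when no other coalition is a threat.

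\begin{example}\label{ex:colleagues}
There are two doctors with IRP $-1$ and one hospital with IRP $3/4$. The hospital has a single action. If both doctors join it, they choose colors, and each gets $1$ for a win and $0$ otherwise. The hospital gets $1$ if the colors differ and $0$ otherwise. A doctor who joins alone gets $-2$.

A stable allocation must assign both doctors to the hospital. If its lottery is renegotiation proof, each doctor maximizes her payoff subject to the hospital's IRP. By duality, doctor $i$ then maximizes her payoff plus $\lambda_i\ge0$ times that of the hospital. Every entry with positive probability is thus a Nash equilibrium of the game of Lemma \ref{lem:shapley}, and so is uniform. The hospital gets $2/3<3/4$, a contradiction. \qed
\end{example}

\section{Conclusions}\label{sec:conclusions}

In additive separable and roommates markets with finite games, where blocking is by unmatched pairs and these pairs are non-satiated, renegotiation proofness excludes no stable matching once couples can sign lotteries. A public draw with three outcomes per couple is enough, whatever the strategic structure of the games. For integer data, a mediator makes the approximate problem solvable in time polynomial in the size of the input, the payoff range and $1/\eps$.

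Several questions remain open. We do not know whether two outcomes per couple always suffice, or whether the running time can be made polynomial in $\log M$ and $\log(1/\eps)$. Our proof uses that Pareto frontiers are polygonal, so it does not cover all compact strategy sets with continuous payoffs. Finally, Example \ref{ex:colleagues} rules out public lotteries in the model with colleagues, but it leaves open whether private recommendations restore existence there under non-satiation.

\end{document}
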